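# The Loss Function Matters Near $\ell_1$: Sharp Thresholds for Approximate Interpolation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai and Muthukumar showed that, in high dimensions, gradient descent on a general convex classification loss ends close in direction to the minimum-norm interpolator. We determine how far this extends along the $\ell_p$ steepest descent methods, which run from gradient descent ($p=2$) to boosting ($p=1$). Take $n$ isotropic Gaussian examples with independent labels in dimension $n\ll d\le n^6$. For polynomially-tailed losses, the equivalence has a sharp threshold at
$$p-1=\frac{1+\log 2}{2\log(d/n)}.$$
Above it, the angle to the minimum $\ell_p$-norm interpolator vanishes. Below it, the angle stays bounded away from zero. We also locate the threshold for every larger $d$, and find a second threshold for closeness in the $\ell_p$ norm. The lower bounds come from a closed form for the sorted weights, which shows that no amount of overparameterization makes boosting insensitive to the loss. Finally, we construct nearly orthogonal data on which boosting has test error $0$ with the exponential loss and $1/2$ with a polynomial loss.

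## 1 Introduction

An overparameterized linear classifier can fit its training set in many ways. Which fit we obtain depends on the loss function and on the optimizer. Recent work suggests that the first dependence fades as the dimension grows. For exponentially-tailed losses, the limit of gradient descent coincides with the minimum-norm interpolator (MNI) once $d\gg n\log n$ [1, 6, 14]. Lai and Muthukumar [11] extended this in approximate form to general convex losses, including polynomially-tailed ones. On isotropic Gaussian data, their bound on the angle to the MNI is $O(\sqrt{n/d})$.

Their argument rests on the Gram matrix being close to a multiple of the identity, and they leave other optimization algorithms as an open direction. Near-orthogonality is a property of the data, so one might expect the conclusion to hold for any optimizer, with the MNI taken in the appropriate norm and $d$ large enough. We show that this expectation is false, and we find where it breaks.

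**Our contributions:** **In Section 2** we prove that the approximate equivalence extends to $\ell_p$ steepest descent down to a sharp threshold, and no further (Theorem 1). There is one threshold for the Euclidean angle, which is the metric of [11] and determines test predictions. There is another for the optimizer's own norm.

**In Section 3** we describe the implicit bias below the threshold. Its sorted weights converge to an explicit profile, which a polynomial loss of degree $m$ rescales through the number $(m+1)/(m+2)$ (Theorem 2). For $p=1$ and $m=1$, the resulting classifier disagrees with both the MNI and the maximum-margin classifier on more than 6% of test points, however fast $d$ grows (Corollary 1). We then show that the loss can decide between perfect and trivial generalization (Theorem 3).

### 1.1 Related work

Three lines of work bear on these results.

**Implicit bias of general losses:** Steepest descent on the exponential loss maximizes the margin in the corresponding norm [5]. For $p=1$ this is the small-step limit of AdaBoost [15]. Gradient descent on heavier-tailed losses was characterized in [7, 8], and [18] gave an explicit convex program for polynomial tails. In [7], polynomial and exponential losses give different directions on two-dimensional data. By [11], this difference disappears for gradient descent in high dimensions.

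**Equivalence to interpolation:** Exact equivalence between the maximum-margin classifier and the MNI is studied for $p=2$ in [1, 6, 14]. Ardeshir, Sanford and Hsu [1] conjecture that it also occurs for $p=1$, at a much larger dimension. Their conjecture concerns exponential tails. For polynomial tails we show that even approximate equivalence never sets in.

**Interpolation in other norms:** Gaussian comparison inequalities have been used to analyze the MNI and the maximum-margin classifier in general norms [9], for $p=1$ [12, 17], and for $p>1+C/\log\log d$ [3]. See also [2]. The closest technique to ours is that of Wang, Donhauser and Yang [17], who determine the Euclidean norm of the $\ell_1$-MNI of noise for $d\le\exp(cn^{1/5})$. We follow their plan of computing an optimal value to second order and then localizing the optimizer. Our formulas agree with theirs in that case.

The scale $p-1\asymp1/\log(d/n)$ is a known crossover for the norm of the MNI [10]. The constants in our two thresholds also occur, with $\log d$ in place of $\log(d/n)$, in the transitions found by Lytova and Tikhomirov [13] for the variance of the $\ell_r$ norm of a Gaussian vector. These works do not compare the implicit biases of different loss tails.

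**Comparison to related work:** The table summarizes what is known about equivalence to the MNI on high-dimensional random data.

| | Gradient descent | Steepest descent, $1\le p<2$ |
|---|---|---|
| Exponential tails | Exact [1, 6, 14] | Exact equivalence conjectured for $p=1$ [1] |
| Polynomial tails | Approximate [11] | Sharp thresholds, failure at $p=1$ (this work) |

**Notation:** An unmarked norm is Euclidean, and $Z\sim\mathcal N(0,1)$. We write w.h.p. for probability tending to one, and $o_P,O_P$ for orders in probability. The power mean of $u\in\mathbb R^n_+$ is $M_\gamma(u)=(\frac1n\sum_iu_i^\gamma)^{1/\gamma}$, extended continuously to the boundary, with $M_{-\infty}(u)=\min_iu_i$. For $\gamma\le1$ it is concave and at most the arithmetic mean. Directional distance is
$$\Delta_p(w,w')=\Big\|\frac w{\|w\|_p}-\frac{w'}{\|w'\|_p}\Big\|_p.$$

## 2 Approximate equivalences for steepest descent

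**Problem setup.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, let $y\in\{\pm1\}^n$, and put $A=\mathrm{diag}(y)X$. Let $p\in[1,2]$ have conjugate exponent $r\in[2,\infty]$.

**Assumption 1.** *The $x_i$ are independent $\mathcal N(0,I_d)$ vectors, and $y$ is fixed or independent of $X$. Both $d$ and $p$ may depend on $n$. As $n\to\infty$, we have $L:=\log(d/n)\to\infty$, and the following limits exist:*
$$\alpha=\lim 2(1-1/p)L=\lim\frac{2L}r\in[0,\infty],\qquad\nu=\lim\frac{\log d}L\in[1,\infty].$$

This is the data model of the simulations in [11]. We place no upper bound on $d$.

**The implicit bias formulation.** Written as a function of the margin, the polynomial loss of degree $m>0$ used in [8, 11] is
$$\ell_m(u)=(1+u)^{-m}\quad(u\ge0),\qquad\ell_m(u)=(1-u)^{-m}-2mu\quad(u<0).$$
Steepest descent on $\mathcal R(w)=\frac1n\sum_i\ell_m((Aw)_i)$ takes the steps
$$w_{j+1}=w_j+\eta\|\nabla\mathcal R(w_j)\|_r\,v_j,\qquad v_j\in\arg\max_{\|v\|_p\le1}\langle-\nabla\mathcal R(w_j),v\rangle.$$
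For $p=1$ this is greedy coordinate descent, that is, boosting with the features as weak learners. With $\mathcal U=\mathbb R^n_+$, consider the convex program
$$\bar w_m\in\arg\max\{M_{-m}(Aw):\ \|w\|_p\le1,\ Aw\in\mathcal U\}.\tag{1}$$

**Lemma 1.** *Suppose $A$ has rank $n$ and $0<\eta\le1/(m(m+1)\max_i\|x_i\|_r^2)$. Then every limit point of $w_j/\|w_j\|_p$ solves (1).*

The proof is in Appendix A.1. Setting $m=\infty$ in (1) gives the maximum-margin classifier, which is the implicit bias of the exponential loss [5].

**Minimum-norm interpolation:** The MNI minimizes $\|w\|_p$ subject to $Xw=y$. After normalization, it solves (1) with $m=\infty$ and $\mathcal U=\mathbb R_+\mathbf 1$. We give this case the index $m=\mathsf{MNI}$, and define
$$\mathcal I=(0,\infty]\cup\{\mathsf{MNI}\},\qquad\sigma_m=\frac{m+1}{m+2},\qquad\sigma_\infty=\sigma_{\mathsf{MNI}}=1.$$
Indices in $\mathcal I$ stay fixed as $n\to\infty$. If (1) has several solutions, our statements hold uniformly over them.

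### 2.1 Main results

#### 2.1.1 Warm-up: Closeness to the mean-margin direction

Let $g=A^\top\mathbf 1/\sqrt n\sim\mathcal N(0,I_d)$. For $p>1$, the unit vector with the largest mean margin has entries
$$w^\circ_j=\mathrm{sign}(g_j)|g_j|^{r-1}/\|g\|_r^{r-1}.$$

**Proposition 1.** *Let $1<p\le2$, and let $T\subset[d]$ be a nonempty set depending only on $g$. Put*
$$\pi_T=\|w^\circ_T\|_p^p,\qquad\varepsilon=6\sqrt n\,\|w_T^\circ\|_2/\|w^\circ_T\|_1.$$
*With probability at least $1-4e^{-n/2}$, either $\varepsilon>1/2$, or*
$$\|\bar w_m-w^\circ\|_p^2\le4\log\frac1{\pi_T(1-\varepsilon^2)}\qquad\text{for all }m\in\mathcal I.$$

The proof is in Appendix B.1. For fixed $p>1$, taking $T=[d]$ and using the law of large numbers gives $\Delta_p(\bar w_m,\bar w_{\mathsf{MNI}})=O_P(\sqrt{n/d})$. Thus the rate of [11] survives for every fixed $p\in(1,2]$.

#### 2.1.2 Main result: Sharp thresholds for equivalence to MNI

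Let $\alpha_*$ be the unique solution in $[1,\infty)$ of
$$e^{\alpha_*-1}=\min\{2,\ \alpha_*\nu\}.\tag{2}$$
It exists because the ratio of the two sides is at most $1$ at $\alpha_*=1$ and increases strictly to infinity. If $d\le n^6$, then $\nu\ge6/5$ and $\alpha_*=1+\log2$. If $d$ grows faster than every power of $n$, then $\nu=1$ and $\alpha_*=1$.

**Theorem 1.** *Under Assumption 1, let $m,m'\in\mathcal I$ with $\sigma_m\ne\sigma_{m'}$.*

1. *If $\alpha>\alpha_*$, then $\Delta_2(\bar w_m,\bar w_{m'})\to0$ in probability. If $\alpha<\alpha_*$, then $\Delta_2(\bar w_m,\bar w_{m'})\ge c$ w.h.p.*
2. *If $\alpha>1$, then $\Delta_p(\bar w_m,\bar w_{m'})\to0$ in probability. If $\alpha<1$, then $\Delta_p(\bar w_m,\bar w_{m'})\ge c$ w.h.p.*

*Here $c>0$ depends only on $\alpha,m,m'$.*

Taking $m'=\mathsf{MNI}$ shows how far the result of [11] extends. Taking two different losses shows that replacing the MNI by another target cannot help, since below the threshold the implicit biases are far from each other.

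For $1<\alpha<\alpha_*$, the losses give nearly the same vector in the optimizer's own norm, yet they predict differently on a constant fraction of test points. The reason is that the Euclidean norm is then carried by coordinates with a negligible share of the $\ell_p$ norm.

**Proof sketch for Theorem 1:** The main tool is a reduction valid for any norm ball (Proposition 2, Appendix A.3). It compares the solution of (1) with the maximizer over the ball of
$$\langle v,w\rangle-\frac{\sigma_mn}{2\mu}\|w\|^2,\qquad v\sim\mathcal N(0,I_d),$$
where $\mu$ is the first-order value of the maximum. The loss enters only through $\sigma_mn$. In this sense, training on $n$ points with a polynomial loss behaves like interpolating $\sigma_mn$ points.

The loss affects only the second-order term of the optimal value, which for large $d$ lies below the resolution of standard Gaussian concentration. We reach this term by conditioning on $g$, comparing only the remaining $n-1$ directions, and tracking the value under small rotations of $g$.

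Above the threshold, the quadratic term barely moves the coordinates that carry the norm (Appendix B). Below it, the term caps those coordinates at a level that depends on $\sigma_m$ (Appendix C).

## 3 Converse results

The lower bounds in Theorem 1 follow from a closed form for the sorted weights. For $\alpha<\alpha_*$, put
$$a=\alpha\quad\text{if }\alpha\le1,\qquad a=e^{\alpha-1}\quad\text{if }\alpha>1,$$
so that $0\le a<2$. Let $Q$ be the decreasing inverse of $\omega\mapsto\omega^{-a}e^{-\omega}$ on $(0,\infty)$, with $Q(u)=\log_+(1/u)$ when $a=0$. Define
$$Q_\sigma(u)=\sigma^{-1}Q\big(u/\sigma^{\max\{1,a\}}\big).$$
Given a scale $N>0$, let $w^\downarrow(u)$ be the $\lceil uN\rceil$-th largest of $|w_1|,\dots,|w_d|$, and let it be zero if $uN>d$.

**Theorem 2.** *Under Assumption 1, let $\alpha<\alpha_*$. There is a deterministic scale $N\to\infty$, the same for all $m\in\mathcal I$, such that*
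$$\big\|n^{1/p}\,\bar w_m^\downarrow-Q_{\sigma_m}\big\|_{L^2(0,\infty)}\to0\quad\text{in probability.}$$
*If $\alpha<1$, then $N/n\to1/\Gamma(1-\alpha)$.*

For boosting, the weight therefore concentrates on about $\frac{m+1}{m+2}n$ features, whose magnitudes follow an exponential law.

**Corollary 1.** *Under Assumption 1, let $p=1$ and $\theta=\sigma_m/\sigma_{m'}<1$. Then*
$$\cos\angle(\bar w_m,\bar w_{m'})\le\sqrt\theta\,\big(1-\tfrac12\log\theta\big)+o_P(1),\qquad\|\bar w_m-\bar w_{m'}\|_1\ge2(1-\theta)\theta^{\theta/(1-\theta)}-o_P(1).$$
*Nevertheless, for each $m$, the training margins of $\bar w_m$ have standard deviation $O_P(L^{-1/2})$ times their mean.*

So every loss still nearly interpolates the labels, up to scale, but different tails select different near-interpolators. Two linear classifiers disagree on a Gaussian test point with probability equal to their angle divided by $\pi$. For $m=1$ and $m'\in\{\infty,\mathsf{MNI}\}$, we have $\theta=2/3$, and this probability exceeds $0.06$ w.h.p. Theorem 2 and Corollary 1 are proved in Appendices C.1 and C.2.

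### 3.1 A separation in test error

Under Assumption 1 there is no signal to learn. We now add one informative feature.

**Theorem 3.** *Let $p=1$, $n\to\infty$ and $d/n\to\infty$. Fix $m\in(0,\infty)$ and $c_0$ in the nonempty interval $(1,\ \sigma_m-\log\sigma_m)$. Define $t$ by $\mathbb P(|Z|>t)=n/d$. Draw the examples independently from the distribution*
$$y\sim\mathrm{Unif}\{\pm1\},\qquad x=\Big(\frac{t+c_0/t}{\sqrt n}\,y,\ x'\Big),\qquad x'\sim\mathcal N(0,I_d)\text{ independent of }y.$$
*Then, w.h.p., $\bar w_{\mathsf{MNI}}$ and $\bar w_\infty$ use only the first feature and have test error $0$. In contrast, $\bar w_m$ gives that feature weight zero and has test error $1/2$.*

The proof is in Appendix C.3. These data satisfy $\|XX^\top-dI\|/d=O_P(\sqrt{n/d})$, so they lie well inside the regime where [11, Theorem 1] makes gradient descent insensitive to the loss. The signal strength is tuned to a window of relative width of order $1/\log(d/n)$.

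## 4 Discussion

The equivalence between general losses and minimum-norm interpolation depends on the geometry of the optimizer as well as on the dimension. It persists until $p-1$ is of order $1/\log(d/n)$, and then fails.

Several questions remain. Theorem 1 does not cover the critical values of $\alpha$ themselves. Corollary 1 compares only sorted weights, so we do not claim that it gives the exact limiting angle. The maximum-margin classifier and the MNI have the same profile, so our results leave the conjecture of [1] undecided. It would also be useful to find the thresholds for anisotropic covariates.

# Appendix

## A Proofs of the general tools

### A.1 Proof of Lemma 1 (implicit bias)

We adapt the usual smoothed-margin argument [5, 8]. Let $\delta_j=\eta\|\nabla\mathcal R(w_j)\|_r$ be the step length. Since $\ell_m''\le m(m+1)$, the descent lemma gives $\sum_j\delta_j^2<\infty$, so $\nabla\mathcal R(w_j)\to0$. As $A$ has rank $n$, every $\ell_m'((Aw_j)_i)$ tends to zero. Hence all margins tend to $+\infty$, and $\sum_j\delta_j=\infty$.

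Where all margins are positive, put $\Psi(w)=M_{-m}(\mathbf 1+Aw)=\mathcal R(w)^{-1/m}$. Its gradient is a positive multiple of $-\nabla\mathcal R$. Concavity and homogeneity give $\langle\nabla M_{-m}(u),u'\rangle\ge M_{-m}(u')$. Writing $M^*$ for the value of (1), we obtain
$$\langle\nabla\Psi(w_j),v_j\rangle=\|\nabla\Psi(w_j)\|_r\ge\langle\nabla\Psi(w_j),\bar w_m\rangle\ge M^*.$$
We have $\partial_iM_{-m}(u)=\frac1n(M_{-m}(u)/u_i)^{m+1}$ and $M_{-m}(u)\le n^{1/m}u_i$. So, for the given $n$, the Hessian of $M_{-m}$ is bounded on $\{u\ge\mathbf 1\}$. It follows that
$$\Psi(w_{j+1})-\Psi(w_j)\ge(M^*-O(\delta_j))\delta_j.$$
Summing, and using $\|w_j\|_p\le\|w_0\|_p+\sum_{i<j}\delta_i$, gives $\liminf\Psi(w_j)/\|w_j\|_p\ge M^*$. Homogeneity and continuity finish the proof. ∎

### A.2 Two Gaussian lemmas

Let $G$ be a standard Gaussian linear map from $\mathbb R^d$ to a Euclidean space $E$. Let $h\in\mathbb R^d$ and $\xi\in E$ be independent standard Gaussian vectors. Call a pair $(w,z)\in\mathbb R^d\times E$ *realized* if $Gw=z$, and *admissible* if
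$$\big\|z-\|w\|\xi\big\|\le\langle h,w\rangle.$$

**Lemma 2** ([4, 16]). *For compact $S\subset\mathbb R^d\times E$,*
$$\mathbb P(S\text{ contains a realized pair})\le2\,\mathbb P(S\text{ contains an admissible pair}).$$
*If $S$ is also convex, then*
$$\mathbb P(S\text{ contains no realized pair})\le2\,\mathbb P(S\text{ contains no admissible pair}).$$

*Proof.* The convex Gaussian min-max theorem [16] states the following. For compact sets $S_1,S_2$ and continuous $\psi$, let
$$W=\max_{w\in S_1}\min_{v\in S_2}\{\langle v,Gw\rangle+\psi(w,v)\}.$$
Let $W'$ be the same expression with $\langle v,Gw\rangle$ replaced by $\|w\|\langle\xi,v\rangle+\|v\|\langle h,w\rangle$. Then $\mathbb P(W>x)\le2\mathbb P(W'\ge x)$. If the sets are convex and $\psi$ is concave-convex, then also $\mathbb P(W<x)\le2\mathbb P(W'\le x)$.

As in [9], apply this to the variable $(w,\delta z)$, padding $G$ with independent Gaussian columns. Take $S_2$ to be the unit ball and $\psi=-\langle v,z\rangle$. As $\delta\to0$, the two values converge almost surely to
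$$-\min_S\|Gw-z\|\qquad\text{and}\qquad-\min_S\big(\|z-\|w\|\xi\|-\langle h,w\rangle\big)_+.$$
Both inequalities pass to the limit. Now let $x\uparrow0$. ∎

**Lemma 3.** *For $\gamma\ge1$, let $I_\gamma=\mathbb E|Z|^\gamma$.*

1. *$I_\gamma\asymp(\gamma/e)^{\gamma/2}$, and $\mathbb E[|Z|^\gamma;|Z|>\sqrt\gamma+x]\le5I_\gamma/x^2$ for $x>0$.*
2. *Let $v\sim\mathcal N(0,I_d)$ and $\gamma\le(2-c)\log d$ for a fixed $c>0$. Then $\|v\|_\gamma^\gamma=(1+o_P(1))dI_\gamma$. For any $x\to\infty$, the coordinates with $|v_j|>\sqrt\gamma+x$ contribute a fraction $o_P(1)$ of this sum.*

*Proof.* The first estimate is Stirling's formula. Under the law tilted by $|Z|^\gamma/I_\gamma$, the variable $Z^2$ is $\chi^2_{\gamma+1}$. Under this law,
$$\mathbb E(|Z|-\sqrt\gamma)^2\le\mathbb E(Z^2-\gamma)^2/\gamma\le5,$$
which proves Part 1.

For Part 2, Part 1 and Markov's inequality control the large coordinates. Truncate at $\sqrt\gamma+x$ with $x=(\log d)^{1/4}$. The truncated sum divided by $dI_\gamma$ has mean $1-o(1)$ and variance at most
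$$\frac{(\sqrt\gamma+x)^\gamma}{dI_\gamma}\le\frac{Ce^{\gamma/2+x\sqrt\gamma}}d\to0.\qquad∎$$

### A.3 Reduction to a Gaussian projection

Let $G=(I-\mathbf 1\mathbf 1^\top/n)A$. This is a standard Gaussian map into $E=\mathbf 1^\perp$, independent of $g$, and
$$\sqrt nAw=\langle g,w\rangle\mathbf 1+\sqrt nGw.\tag{3}$$
Take $h,\xi$ independent of $A$. Fix $m\in\mathcal I$ and write $\sigma=\sigma_m$. Let $\mathcal B\subset\mathbb R^d$ be a norm ball and let $\mu,\beta>0$, all deterministic and depending on $n$. Put
$$s=\frac{\sigma n}\mu,\qquad\rho=\frac\beta\mu,\qquad\kappa=\frac{\beta^2}\mu,\qquad g_c=\frac{g+c\rho h}{\sqrt{1+c^2\rho^2}}.$$
Define
$$V(v)=\max_{w\in\mathcal B}\Big\{\langle v,w\rangle-\frac s2\|w\|^2\Big\}.$$
The maximizer $\Pi(v)$ is the Euclidean projection of $v/s$ onto $\mathcal B$. Finally, let
$$\Phi(x)=\max\{M_{-m}(\sqrt nAw+x\mathbf 1):\ w\in\mathcal B,\ \sqrt nAw+x\mathbf 1\in\mathcal U\}.$$

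**Proposition 2.** *Suppose that $\rho\to0$, and that $V(g)/\mu\to1$ and $\sqrt n\|\Pi(g)\|/\beta\to1$ in probability. The following hold uniformly over maximizers $\hat w$ of $\Phi(0)$.*

1. *$\Phi(0)=V(g)+o_P(\kappa)$ and $\|G\hat w\|=O_P(\beta)$.*
2. *For fixed $\delta\in[0,1)$,*
$$\Phi(-\delta\mu)\ge V(g)-\delta\mu-\frac{\sigma(1-\sigma)\delta}{2(1-\delta)}\kappa-o_P(\kappa).$$
3. *Let $F(w,g)\ge0$ be continuous and 1-Lipschitz in $w$. If $F(\Pi(g_c),g)=o_P(\beta/\sqrt n)$ for every fixed $c\ge0$, then $F(\hat w,g)=o_P(\beta/\sqrt n)$.*

*Proof.* Write $b(w)=\sqrt n\|w\|/\beta$ and $w_c=\Pi(g_c)$. To a pair $(w,z)$ associate the vector $u=\langle g,w\rangle\mathbf 1+\sqrt nz$. By (3), this equals $\sqrt nAw$ when the pair is realized.

Let $\zeta$ be obtained by clipping the entries of $\xi$ at $\pm\rho^{-1/2}$, centering, and rescaling to norm $\sqrt n$. Then $\|\zeta-\xi\|=o_P(\sqrt n)$ and $\rho\|\zeta\|_\infty=o_P(1)$. For fixed $\gamma\ne0$ and $x=O_P(\rho)$, Taylor's theorem gives
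$$M_\gamma(\mathbf 1+x\zeta)=1+\tfrac{\gamma-1}2x^2+o_P(\rho^2).\tag{4}$$

**Step 1. Small rotations preserve $V$.** For a deterministic angle $\theta$, the vectors
$$g^\theta=g\cos\theta+h\sin\theta,\qquad h^\theta=h\cos\theta-g\sin\theta$$
are independent standard Gaussians. The hypotheses give
$$\langle g^\theta,\Pi(g^\theta)\rangle=V(g^\theta)+\tfrac\sigma2\kappa+o_P(\kappa)=(1+o_P(1))\mu,\qquad\langle h^\theta,\Pi(g^\theta)\rangle=O_P(\beta/\sqrt n).\tag{5}$$
We have $g_c=g^\theta$ for $\theta=\arctan(c\rho)$. Divide this angle into a fixed number $J$ of equal steps. Since $V$ is convex with subgradient $\Pi$, (5) shows that each step changes $V$ by at least
$$(\cos(\theta/J)-1)(1+o_P(1))\mu-\sin(\theta/J)\,o_P(\beta)\ge-\frac{c^2\kappa}{2J^2}-o_P(\kappa).$$
Thus $V(g_c)-V(g)\ge-c^2\kappa/(2J)-o_P(\kappa)$. The integer $J$ is arbitrary, and the pair $(g,g_c)$ is exchangeable. Hence
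$$V(g_c)=V(g)+o_P(\kappa).\tag{6}$$

**Step 2. Lower bound on the value.** Fix $\epsilon\in(0,1/8)$. Take $c=\sigma+\epsilon$, $w=w_c$ and $z=(1-\sigma)\beta\zeta/\sqrt n$. By (5) and (6),
$$\langle h,w\rangle=(c+o_P(1))\beta,\qquad\langle g,w\rangle=V(g)+\tfrac{\sigma-c^2}2\kappa+o_P(\kappa).$$
Also $\|z-\|w\|\xi\|=(\sigma+o_P(1))\beta$, so the pair is admissible w.h.p.

The vector $u-\delta\mu\mathbf 1$ lies in $\mathcal U$ w.h.p. For finite $m$, apply (4) and the identity $(m+1)(1-\sigma)=\sigma$. For $\sigma=1$ we simply have $z=0$. In both cases,
$$M_{-m}(u-\delta\mu\mathbf 1)=V(g)-\delta\mu-\frac{\sigma(1-\sigma)\delta}{2(1-\delta)}\kappa-\frac{c^2-\sigma^2}2\kappa+o_P(\kappa).$$
Here $(c^2-\sigma^2)/2<2\epsilon$. So the pair belongs w.h.p. to the set $S_\delta$ of pairs satisfying
$$w\in\mathcal B,\qquad u-\delta\mu\mathbf 1\in\mathcal U,\qquad M_{-m}(u-\delta\mu\mathbf 1)\ge V(g)-\delta\mu-\frac{\sigma(1-\sigma)\delta}{2(1-\delta)}\kappa-2\epsilon\kappa.$$
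This set is convex and depends only on $g$. It is compact because $u$ is nonnegative with bounded mean. By Lemma 2, applied conditionally on $g$, it contains a realized pair w.h.p.

This proves Part 2. It also shows that, w.h.p., $(\hat w,G\hat w)\in S_0$ for every maximizer $\hat w$.

**Step 3. Localizing the admissible pairs.** Let $(w,z)\in S_0$ be admissible, and put
$$b=b(w),\qquad D=\min\{1,\ (M_{-m}(u)-V(g))/\kappa\}\ge-2\epsilon.$$
All $o_P$ terms below are uniform in the pair. Fix $c\ge0$ and let $q=\mathbf 1-c\rho\zeta$, which is positive w.h.p. The reverse Hölder inequality gives
$$M_{-m}(u)\,M_{m/(m+1)}(q)\le\tfrac1n\langle q,u\rangle=\langle g,w\rangle-\tfrac{c\rho}{\sqrt n}\langle\zeta,z\rangle,$$
where $m/(m+1)=1$ if $m=\infty$. Admissibility implies $\langle\zeta,z\rangle\ge\|w\|\langle\zeta,\xi\rangle-\sqrt n\langle h,w\rangle$. So the right side is at most
$$\sqrt{1+c^2\rho^2}\,\langle g_c,w\rangle-c\kappa b(1+o_P(1)).$$
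Expand the left side by (4), and divide by $\sqrt{1+c^2\rho^2}$. Using (6) and $1+\frac1{m+1}=\frac1\sigma$, we get
$$\langle g_c,w\rangle\ge V(g_c)+\kappa\Big[D+cb-\frac{c^2}{2\sigma}-o_P(1)(1+b)\Big].\tag{7}$$
In the other direction, the optimality condition $\langle g_c-sw_c,w-w_c\rangle\le0$ gives
$$\langle g_c,w\rangle-V(g_c)\le s\langle w_c,w\rangle-\frac s2\|w_c\|^2=\frac{\sigma\kappa}2\big[b^2-b(w-w_c)^2\big].\tag{8}$$

The middle expression in (8) is at most $\sigma\kappa b(1+o_P(1))$. Taking $c=2\sigma$ in (7) and (8) therefore gives $b\le2+2\epsilon/\sigma+o_P(1)$. Since $\sigma>1/2$, we have $b\le3$ w.h.p. For general $c$, the two inequalities now give
$$b(w-w_c)^2+2D/\sigma\le(b-c/\sigma)^2+o_P(1).$$
Apply this simultaneously to the finitely many $c$ with $c/\sigma\in\sqrt\epsilon\,\mathbb Z\cap[0,3]$. W.h.p., each admissible pair in $S_0$ has one such $c$ for which the right side is at most $2\epsilon$. Then $D\le\epsilon$ and $b(w-w_c)^2\le10\epsilon$. For $F$ as in Part 3, it follows that w.h.p. $F(w,g)<4\sqrt\epsilon\,\beta/\sqrt n$.

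To bound $z$, take $c=2\sigma\in(1,2]$ again. By (8), $\langle g_c,w\rangle\le V(g)+4\kappa$ w.h.p. Also $\langle g,w\rangle\ge M_{-m}(u)\ge V(g)-\kappa/4$. Hence, w.h.p.,
$$c\rho\langle h,w\rangle=\sqrt{1+c^2\rho^2}\langle g_c,w\rangle-\langle g,w\rangle\le7\kappa.$$
Admissibility then gives $\|z\|\le\|w\|\|\xi\|+7\beta<11\beta$ w.h.p.

**Step 4. Returning to the original problem.** Consider the pairs in $S_0$ for which $D\ge2\epsilon$, or $F(w,g)\ge4\sqrt\epsilon\,\beta/\sqrt n$, or $\|z\|\ge11\beta$. They form a compact set depending only on $g$. By Step 3, w.h.p. it contains no admissible pair. By Lemma 2, w.h.p. it contains no realized pair. Combining this with Step 2 and letting $\epsilon\to0$ proves Parts 1 and 3. ∎

## B Proofs of the equivalence results

### B.1 Proof of Proposition 1 (closeness to the mean-margin direction)

Condition on $g$ and suppose $\varepsilon\le1/2$. Consider the box of vectors supported on $T$ with $w_j=w^\circ_ju_j$ and $|u_j-1|\le\varepsilon$. Every vector in the box has norm at most $\frac32\|w^\circ_T\|$.

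The maximum of $\langle h,w\rangle$ over the box is $\frac32\|w_T^\circ\|$-Lipschitz in $h$. Its mean is
$$\varepsilon\sqrt{2/\pi}\,\|w^\circ_T\|_1\ge\tfrac92\sqrt n\|w^\circ_T\|.$$
By Gaussian concentration, with probability at least $1-2e^{-n/2}$ this maximum is at least $3\sqrt n\|w_T^\circ\|$, while $\|\xi\|\le2\sqrt n$. On that event, some pair $(w,0)$ with $w$ in the box is admissible. By Lemma 2, the box meets $\ker G$ with probability at least $1-4e^{-n/2}$. By (3), a vector in this intersection has equal positive margins.

Let $\bar{\mathbb E}$ denote averaging over $T$ with weights $|w_j^\circ|^p/\pi_T$. Interpolation between the $L^1$ and $L^2$ norms gives
$$\frac{\langle g,w\rangle}{\|g\|_r\|w\|_p}=\pi_T^{1/r}\frac{\bar{\mathbb E}u}{(\bar{\mathbb E}u^p)^{1/p}}\ge\Big(\pi_T\frac{(\bar{\mathbb E}u)^2}{\bar{\mathbb E}u^2}\Big)^{1/r}\ge\big(\pi_T(1-\varepsilon^2)\big)^{1/r}.$$
The last step uses $\bar{\mathbb E}u^2\le2\bar{\mathbb E}u-(1-\varepsilon^2)\le(\bar{\mathbb E}u)^2/(1-\varepsilon^2)$.

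The vector $w/\|w\|_p$ is feasible in (1) for every $m\in\mathcal I$, and $M_{-m}$ is at most the mean. So $\bar w=\bar w_m$ satisfies
$$1-\frac{\langle g,\bar w\rangle}{\|g\|_r}\le\frac1r\log\frac1{\pi_T(1-\varepsilon^2)}.$$
The left side is the Bregman divergence of $\frac1p\|\cdot\|_p^p$ between the unit vectors $\bar w$ and $w^\circ$. The second derivative of $|x|^p/p$ is $(p-1)|x|^{p-2}$, and $p-1\ge1/r$. Therefore
$$\sum_j\frac{(\bar w_j-w_j^\circ)^2}{\max\{|\bar w_j|,|w^\circ_j|\}^{2-p}}\le2\log\frac1{\pi_T(1-\varepsilon^2)}.\tag{9}$$
Since $\sum_j\max\{|\bar w_j|,|w_j^\circ|\}^p\le2$, Hölder's inequality bounds $\|\bar w-w^\circ\|_p^2$ by twice the left side of (9). ∎

### B.2 Proof of the upper bounds in Theorem 1

In both parts $\alpha>1$. Thus $r\le(2-c)L$ for some $c>0$, and Lemma 3 gives $\|g\|_r^r=(1+o_P(1))dI_r$. We show that every $\bar w_m$ is close to $w^\circ$.

**Proof of Part 2.** Take $T=\{j:|g_j|\le\sqrt r+L^{1/4}\}$. Lemma 3 gives $\pi_T\to1$ in probability. Since $\pi_T\le\|w^\circ_T\|_\infty^{p-1}\|w_T^\circ\|_1$,
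$$\frac{\varepsilon^2}{36}\le\frac{n\|w^\circ_T\|_\infty}{\|w_T^\circ\|_1}\le\frac{n(\sqrt r+L^{1/4})^r}{\pi_T\|g\|_r^r}=O_P\big(e^{-L+r/2+L^{1/4}\sqrt r}\big)=o_P(1).$$
Proposition 1 now gives the claim.

**Proof of Part 1.** Since $\alpha>\alpha_*$, we have $e^{\alpha-1}>\min\{2,\alpha\nu\}$. Note that $\alpha\nu=\lim2\log d/r$.

*Case 1: $\alpha\nu>2$.* Then $\alpha>1+\log2$, and Lemma 3 also applies with $\gamma=2r-2$. We use Proposition 2 with the unit $\ell_p$ ball and
$$\mu=(dI_r)^{1/r},\qquad\phi(v)_j=\mathrm{sign}(v_j)(|v_j|/\mu)^{r-1},\qquad\beta^2=n\,\mathbb E\|\phi(g)\|^2.$$
By Lemma 3, $w^\circ=(1+o_P(1))\phi(g)$ and $\sqrt n\|w^\circ\|=(1+o_P(1))\beta$. Moreover,
$$\rho^2=\frac{nI_{2r-2}}{dI_r^2}\le C2^re^{-L}.$$
Since $r\le2L/(1+\log2)$ eventually, we get $r\rho^2\to0$. Also $\|g\|_r-\frac s2\|w^\circ\|^2\le V(g)\le\|g\|_r$, so $V(g)/\mu\to1$ in probability.

Next we compare $\Pi=\Pi(g)$ with $w^\circ$. The optimality of both vectors gives $\|\Pi\|\le\|w^\circ\|$. By the KKT conditions, $\Pi_j$ has the sign of $g_j$, and
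$$|g_j|=\lambda|\Pi_j|^{p-1}+s|\Pi_j|$$
for some $\lambda\ge0$. If $\lambda>0$, then $\|\Pi\|_p=1$, so $\lambda\le\langle g,\Pi\rangle\le\|g\|_r$.

Let $\tau=\sqrt{2r}+L^{1/4}$. For $|g_j|\le\tau$, using $r\le\tau^2$,
$$\frac{rs|w_j^\circ|}{|g_j|}\le\epsilon_n:=\frac{n\tau^r}{\mu\|g\|_r^{r-1}}=O_P\big(e^{-L+r(1+\log2)/2+L^{1/4}\sqrt r}\big)=o_P(1).$$
For such $j$, either $|\Pi_j|\ge|w_j^\circ|$, or the KKT equation gives $\|g\|_r|\Pi_j|^{p-1}\ge(1-\epsilon_n/r)|g_j|$. In both cases $|\Pi_j|\ge(1-\epsilon_n)|w_j^\circ|$.

By Lemma 3, these coordinates carry a fraction $1-o_P(1)$ of $\|w^\circ\|^2$. Hence $\langle\Pi,w^\circ\rangle\ge(1-o_P(1))\|w^\circ\|^2$. Together with $\|\Pi\|\le\|w^\circ\|$, this yields
$$\|\Pi(g)-\phi(g)\|=o_P(\beta/\sqrt n).\tag{10}$$
In particular, the hypotheses of Proposition 2 hold.

Integrating along the rotation from $g$ to $g_c$ and using Cauchy–Schwarz gives
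$$\mathbb E\|\phi(g_c)-\phi(g)\|^2\le c^2\rho^2(r-1)^2\frac{I_{2r-4}}{I_{2r-2}}\cdot\frac{\beta^2}n\le c^2r\rho^2\frac{\beta^2}n,$$
because $I_{2r-2}=(2r-3)I_{2r-4}$ and $r\ge2$. Equation (10) also holds with $g_c$ in place of $g$. So Proposition 2, Part 3 applies to $F(w,g)=\|w-\phi(g)\|$. It gives $\|\bar w_m-w^\circ\|=o_P(\|w^\circ\|)$.

*Case 2: $\alpha\nu\le2$.* Then $e^{\alpha-1}>\alpha\nu$ and $r\to\infty$. Let $B=\sqrt{2\log d}$, so that $B^2/r\to\alpha\nu$. W.h.p., $(1-o(1))B\le\|g\|_\infty\le B$. The quantity $\pi_{\max}=\|w^\circ\|_\infty^p=\|g\|_\infty^r/\|g\|_r^r$ therefore satisfies
$$n\pi_{\max}=\exp\Big(\frac r2\big(1+\log(\alpha\nu)-\alpha+o_P(1)\big)\Big).$$
This is exponentially small in $r$.

Take $\gamma=\min\{2r-2,B^2\}=B^2-o(r)$. By Lemma 3,
$$d\,\mathbb E[|Z|^{2r-2};|Z|\le B]\le dB^{2r-2-\gamma}I_\gamma\le e^{o(r)}B^{2r-2}.$$
Markov's inequality gives $\|w^\circ\|^2\le e^{o_P(r)}\|w^\circ\|_\infty^2$. Also $\|w^\circ\|_1\ge\|w^\circ\|_\infty/\pi_{\max}$. So for $T=[d]$,
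$$\varepsilon^2\le e^{o_P(r)}n\pi_{\max}^2=o_P(\pi_{\max}).$$
Let $R=\|\bar w_m-w^\circ\|/\|w^\circ\|_\infty$. Each maximum in (9) is at most $(1+R)\|w^\circ\|_\infty$, so
$$\frac{R^2}{1+R}\,\pi_{\max}\le2\log\frac1{1-\varepsilon^2}=o_P(\pi_{\max}).$$
Thus $R=o_P(1)$, and again $\|\bar w_m-w^\circ\|=o_P(\|w^\circ\|)$. ∎

## C Proofs of the converse results

### C.1 Proof of Theorem 2 (weight profile)

Since $\alpha$ is finite, $r\to\infty$ and $p\to1$.

**Step 1. The scales.** Let $\psi(x)=\min\{1,(|x|/t)^r\}$, read as the indicator of $|x|\ge t$ when $r=\infty$. Define $t$ and $k$ by
$$d\,\mathbb E\psi(Z)=n,\qquad k=d\,\mathbb P(|Z|>t).$$
Then $k\le n$, so $t\to\infty$. We claim that
$$t^2/r\to a,\qquad k/n\to(1-a)_+,\qquad k\to\infty.\tag{11}$$

Pass to a subsequence on which $t^2/r\to a'\in[0,\infty]$.

- If $a'\le1$, use $\mathbb P(|Z|>t)\le\mathbb E\psi(Z)\le I_\gamma/t^\gamma$ with $\gamma=\min\{r,t^2\}$. This gives $2L=(1+o(1))t^2$, so $\alpha=a'$.
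- If $a'>1$, then $t-\sqrt r\to\infty$. Lemma 3 gives $\mathbb E\psi(Z)\sim I_r/t^r$, so $\alpha=1+\log a'$.

In either case $a'=a$.

Let $H(x)=\mathbb P(|Z|>t+x/t)/\mathbb P(|Z|>t)$. Mills' ratio and log-concavity of the Gaussian tail give
$$H(x)\to e^{-x}\text{ locally uniformly},\qquad H(x)\le e^{-\iota_nx}\quad\text{for }x\ge-t^2,\tag{12}$$
where $1\le\iota_n\to1$. By the layer-cake formula,
$$n/k=\int_0^1H\big(t^2(\omega^{1/r}-1)\big)\,d\omega.$$
The integrand tends to $\omega^{-a}$ and is at most $\omega^{-\iota_nt^2/r}$. Dominated convergence for $a<1$, and Fatou's lemma for $a\ge1$, give the second limit in (11).

For $a<1$, this also gives $k\to\infty$. For $a\ge1$, we have $\log k=\log d-(1+o(1))t^2/2$. Here $2\log d/t^2\to\alpha\nu/a>1$, because $\alpha<\alpha_*$. So again $k\to\infty$.

**Step 2. One coordinate of the projection.** In Proposition 2, take $\mathcal B=\{w:\|w\|_p^p\le n\}$ and $\mu=nt$, so that $s=\sigma/t$. For $c\in\mathbb R$ and large $n$, define $\chi_c(x)\ge0$ by
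$$\chi_c(x)>\omega\iff|x|>(t+c/t)\,\omega^{p-1}+\sigma\omega/t\qquad(\omega>0).$$
This function is continuous and nonincreasing in $c$. By the KKT conditions, if $\sum_j\chi_{\hat c}(g_j)^p=n$ and $t+\hat c/t>0$, then
$$|\Pi(g)_j|=\chi_{\hat c}(g_j),\qquad V(g)=n(t+\hat c/t)+\frac\sigma{2t}\|\Pi(g)\|^2.\tag{13}$$

Fix $c$. We have $t^2(p-1)\to a$ and $\omega^{p-1}-1\ge(p-1)\log\omega$. So (12) gives
$$\frac dk\,\mathbb P(\chi_c(Z)>\omega)=H\big(c+(t^2+c)(\omega^{p-1}-1)+\sigma\omega\big)\to e^{-c}\omega^{-a}e^{-\sigma\omega}.\tag{14}$$
It also bounds the left side by $C\omega^{-a_n}e^{-\omega/2}$ for a sequence $a_n\to a$. Since $a<2$, the quantities $\frac dk\mathbb E\chi_c^2$ and $\frac dk\mathbb E\chi_c^4$ converge by dominated convergence. Chebyshev's inequality and $k\to\infty$ give, in probability,
$$\frac1k\#\{j:\chi_c(g_j)>\omega\}\to e^{-c}\omega^{-a}e^{-\sigma\omega},\qquad\frac1k\sum_j\chi_c(g_j)^2\to2e^{-c}\Gamma(2-a)\sigma^{a-2}.\tag{15}$$

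**Step 3. The multiplier.** We claim that, in probability,
$$\frac1n\sum_j\chi_c(g_j)^p\to\begin{cases}e^{-c}\,\Gamma(2-a)\,\sigma^{a-1},&a<1,\\ e^{-c/a},&a\ge1.\end{cases}\tag{16}$$
The sum has variance at most $d\,\mathbb E(\chi_c^2+\chi_c^4)=O(n)$, so it suffices to compute its mean. For $a<1$, this follows from (11), (14) and dominated convergence.

For $a\ge1$ we have $p>1$, and the equation defining $\chi=\chi_c(x)$ can be written as
$$(|x|/t)^r=\chi^p\,\Big(1+\frac c{t^2}\Big)^r\Big(1+\frac{\sigma\chi^{2-p}}{t^2+c}\Big)^r.$$
The middle factor tends to $e^{c/a}$. Fix a small $\delta>0$. On $\{\chi\le\delta\}$, the last factor lies in $[1,e^{2\sqrt\delta}]$ for large $n$. On that event the whole expression is below $1$, and so equals $\psi(x)$.

The event $\{\chi>\delta\}$ contributes $O_\delta(k)=o(n)$ both to $d\,\mathbb E\chi^p$ and to $d\,\mathbb E\psi=n$. Letting $n\to\infty$ and then $\delta\to0$ proves (16).

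The limit in (16) is strictly decreasing in $c$. It equals $1$ at $c_*=\log(\Gamma(2-a)\sigma^{a-1})$ if $a<1$, and at $c_*=0$ if $a\ge1$. By monotonicity and continuity, $\hat c$ exists w.h.p. and tends to $c_*$ in probability. By monotonicity again, (15) holds for the coordinates $|\Pi(g)_j|$, with $c=c_*$.

**Step 4. The profile.** Set $N=k/\Gamma(2-a)$ if $a<1$, and $N=k$ otherwise. This scale does not depend on $m$. By (11), it has the stated asymptotics. Step 3 gives, in probability,
$$\frac1N\#\{j:|\Pi(g)_j|>\omega\}\to\sigma^{\max\{1,a\}}(\sigma\omega)^{-a}e^{-\sigma\omega},\qquad\frac{\|\Pi(g)\|^2}N\to\|Q_\sigma\|_{L^2}^2.$$
The inverse of the first limit is $Q_\sigma$. Every subsequence has a further subsequence on which these limits hold almost surely for all rational $\omega$. On it, $\Pi(g)^\downarrow\to Q_\sigma$ pointwise and the $L^2$ norms converge, which implies convergence in $L^2$. Hence $\|\Pi(g)^\downarrow-Q_\sigma\|_{L^2}=o_P(1)$.

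Take $\beta^2=nN\|Q_\sigma\|_{L^2}^2$. Then $\rho=O(1/t)\to0$, and (13) gives $V(g)/\mu\to1$ in probability. So Proposition 2 applies.

Sorting is a contraction:
$$N\|w^\downarrow-w'^\downarrow\|_{L^\gamma}^\gamma\le\|w-w'\|_\gamma^\gamma\qquad(\gamma\ge1).\tag{17}$$
Therefore $F(w)=\sqrt N\|w^\downarrow-Q_\sigma\|_{L^2}$ is 1-Lipschitz. Each $g_c$ has the law of $g$, so Proposition 2, Part 3 gives $F(n^{1/p}\bar w_m)=o_P(\sqrt N)$. ∎

For later use we record the case $p=1$. There $N=k=n$, $\mathbb P(|Z|>t)=n/d$, $c_*=-\log\sigma$ and $\|Q_\sigma\|_{L^2}^2=2/\sigma$. Equation (13) and Proposition 2, Part 1 give
$$\rho^2=\frac2{\sigma t^2},\qquad\Phi(0)=n\Big(t+\frac{1-\log\sigma+o_P(1)}t\Big).\tag{18}$$

### C.2 Proof of the lower bounds in Theorem 1, and of Corollary 1

Write $\sigma=\sigma_m$ and $\sigma'=\sigma_{m'}$. The functions $Q_\sigma$ and $Q_{\sigma'}$ are not proportional. Indeed, $Q(u)\sim\log(1/u)$ as $u\to0$, so two proportional dilations of $Q$ would have to be equal. This is impossible, because $Q$ is strictly decreasing near zero.

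By Theorem 2 and (17),
$$\Delta_2(\bar w_m,\bar w_{m'})\ge\Big\|\frac{Q_\sigma}{\|Q_\sigma\|_{L^2}}-\frac{Q_{\sigma'}}{\|Q_{\sigma'}\|_{L^2}}\Big\|_{L^2}-o_P(1).$$
This proves the lower bound in Part 1.

For $\alpha<1$, use (17) with $\gamma=p$ and restrict the integral to $(0,K)$. Apply Hölder's inequality and Theorem 2, recall that $p\to1$, and then let $K\to\infty$. This gives
$$\Delta_p(\bar w_m,\bar w_{m'})\ge\frac{\|Q_\sigma-Q_{\sigma'}\|_{L^1}}{\Gamma(1-\alpha)}-o_P(1),$$
which proves the lower bound in Part 2.

Now let $p=1$, so that $Q_\sigma(u)=\sigma^{-1}\log_+(\sigma/u)$. By rescaling $u$, we may replace $(\sigma,\sigma')$ by $(\theta,1)$. Direct integration gives
$$\langle Q_\theta,Q_1\rangle=2-\log\theta,\qquad\|Q_\theta\|_{L^2}^2=2/\theta,$$
$$\|Q_\theta-Q_1\|_{L^1}=\int_0^\infty|\theta e^{-\theta\omega}-e^{-\omega}|\,d\omega=2(1-\theta)\theta^{\theta/(1-\theta)}.$$
These yield the two bounds in Corollary 1.

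Finally, by (3), the standard deviation of the margins divided by their mean is $\|G\hat w\|/\langle g,\hat w\rangle$. Since $\langle g,\hat w\rangle\ge\Phi(0)$, Proposition 2 bounds this ratio by $O_P(\rho)=O_P(L^{-1/2})$. ∎

### C.3 Proof of Theorem 3 (separation in test error)

Let $A$ be the signed matrix of the $d$ Gaussian features, and let $\Phi$ be as in Appendix C.1 with $p=1$. Every vector in the $\ell_1$ ball of radius $n$ in $\mathbb R^{d+1}$ has the form $(n\tau,(1-|\tau|)w)$, with $|\tau|\le1$ and $\|w\|_1\le n$. Its margin vector, multiplied by $\sqrt n$, is
$$\tau\Lambda\mathbf 1+(1-|\tau|)\sqrt nAw,\qquad\Lambda=n(t+c_0/t).$$
A negative $\tau$ is strictly worse than $|\tau|$. For $\tau\in[0,1)$, the best objective value is
$$(1-\tau)\,\Phi\big(\tau\Lambda/(1-\tau)\big),\tag{19}$$
and for $\tau=1$ it is $\Lambda$.

*The MNI and the maximum-margin classifier.* Here $\Phi(x)\le\Phi(0)+x$ for $x\ge0$, so (19) is at most $(1-\tau)\Phi(0)+\tau\Lambda$. Since $\sigma=1$ and $c_0>1$, (18) gives $\Phi(0)<\Lambda$ w.h.p. The unique optimum is then $\tau=1$, and it classifies every test point correctly.

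*The polynomial loss.* The function $\Phi$ is concave on its domain. So for fixed $\delta\in(0,1)$ and all $x\ge0$,
$$\Phi(x)\le\Phi(0)+Kx,\qquad K=\frac{\Phi(0)-\Phi(-\delta\mu)}{\delta\mu}.$$
We have $K\ge1$, because $\Phi(x)\ge x$ for all $x\ge0$. Parts 1 and 2 of Proposition 2, together with (18), give
$$K\le1+\frac{\sigma(1-\sigma)}{2(1-\delta)}\rho^2+o_P(\rho^2)=1+\frac{1-\sigma+o_P(1)}{(1-\delta)t^2}.$$
Since $c_0<\sigma-\log\sigma$, we can choose $\delta$ so small that
$$c_0+\frac{1-\sigma}{1-\delta}<1-\log\sigma.$$
By (18), we then have $K\Lambda<\Phi(0)$ w.h.p. Every $\tau\in(0,1]$ has objective value at most $(1-\tau)\Phi(0)+\tau K\Lambda$, which is less than $\Phi(0)$. So every optimum has $\tau=0$. Its prediction on a test point is independent of the label, and its test error is $1/2$. ∎
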